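# On the critical points of the CEL0 functional: height, number, and exponentially long runs of the macro algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CEL0 functional of Soubies, Blanc-Féraud and Aubert is a continuous relaxation of $\ell_0$ regularized least squares which keeps the minimum and removes some local minimizers. It also has saddle points. Their *macro algorithm* leaves such a point by setting a selected entry to zero and restarting a descent method. We take this method to be forward-backward splitting or reweighted $\ell_1$, run to its exact limit. We show that the macro algorithm can then reproduce the single-flip local search of any integer quadratic function of $n$ Boolean variables, using $N=5n+3$ nearly orthonormal columns. This gives symmetric instances on which every selection rule needs $2^{\Omega(N)}$ restarts, from the usual initial points and from an open set of initial points. It also shows that predicting the output is PSPACE-hard and that selecting optimally is NP-hard.

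We next count the critical values, on whose finiteness the termination of the algorithm rests. There are at most $3^N$ when the normalized Gram matrix is strictly diagonally dominant, and $(1-o(1))3^N$ is attained. For general matrices and large $N$, the maximum lies between $\rho^N$, for some $\rho>3$, and $4^N$. Finally, when the eigenvalues of the normalized Gram matrix are at least $\theta>0$, the exact worst-case ratio between a critical value and the minimum is $\big((1+\sqrt{1+8\theta})/(4\theta)\big)^2$.

**Key words** $\ell_0$ regularization, Continuous Exact $\ell_0$ penalty, critical values, saddle points, forward-backward splitting, reweighted $\ell_1$, local search, lower bounds

## 1 Introduction

Sparse approximation seeks to explain data $d\in\mathbb R^M$ with a few of the columns $a_1,\dots,a_N$ of a matrix $A$. A standard model is the minimization of

$$G_{\ell_0}(x)=\tfrac12\|Ax-d\|^2+\lambda\|x\|_0, \tag{1.1}$$

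where $\|x\|_0$ counts the nonzero entries of $x$. Every linearly independent set of columns yields a strict local minimizer of (1.1) [11]. Soubies, Blanc-Féraud and Aubert [16] proposed to work instead with

$$G_{\rm CEL0}(x)=\tfrac12\|Ax-d\|^2+\sum_{i=1}^N\Big[\lambda-\tfrac12\big(\sqrt{2\lambda}-\|a_i\||x_i|\big)_+^2\Big]. \tag{1.2}$$

This continuous function has the same minimum as (1.1). A critical point of (1.2) with no *small* entry, meaning no $i$ with $0<\|a_i\||x_i|\le\sqrt{2\lambda}$, is a local minimizer of (1.1). The macro algorithm of [16] reaches such a point by alternating a descent method with the removal of small entries.

Three quantitative matters remain open in [16].

1. The macro algorithm terminates because there are finitely many critical values. Their number may be very large, although one or two outer iterations are observed in practice [16, Remark 5.1].
2. The entry to be removed is chosen arbitrarily, and a good selection rule is asked for [16, Remark 5.2 and §6].
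3. Experiments suggest that the minimizers of (1.1) which survive the relaxation have low values [16, §4.2].

We study all three in the worst case. The related work falls into three groups.

**Minimizers of exact relaxations** CEL0 is a minimax concave penalty [20]. It is the lower limit of the class of exact penalties of [17], and its optimality conditions are compared with others in [18]. Restricted eigenvalue assumptions give uniqueness and distance estimates for sparse stationary points [3, 13, 21]. Bad local minimizers exist for poorly conditioned designs [22]. Saddle points of the sparsity constrained problem are studied through Morse theory in [7]. For the convex Lasso, a count of order $3^N$ occurs along the whole regularization path [9].

**Escaping saddle points** With a random initial point, gradient descent avoids strict saddle points [8]. Damped proximal methods avoid active strict saddle points [4]. Escaping may nevertheless take exponential time [6]. The iterations used in [16] are not damped, and we shall see that they can converge exactly to saddle points, exponentially many in succession.

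**Complexity of local search** Single-flip local search for Max-Cut can take exponentially many steps under every pivot rule, and finding a local optimum reachable from a given cut is PSPACE-hard [10, 14]. Exponentially long transients of continuous symmetric networks are built in [15]. A link between (1.1) and Max-Cut is used in [5]. Finding a stationary point of a multilinear quadratic on a cube has recently been proved CLS-complete [1]. These results do not bound the number of restarts, since a long descent may take place within a single call of the inner method.

**Contributions and outline** After some notation in §2, we determine in §3 the exact worst-case ratio between a critical value and the minimum, given a positive lower bound on the eigenvalues of the normalized Gram matrix (Theorem 3.1).

In §4 we show that the largest number of critical values is $(1-o(1))3^N$ under strict diagonal dominance. Without this assumption it is exponentially larger (Theorems 4.1 and 4.2). Both counts exceed the number $2^N$ of supports.

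Section 5 is devoted to the macro algorithm. Its hypotheses allow an artificial inner method which visits all the saddle points built in §4. Our main result, Theorem 5.2, concerns the two inner methods actually used in [16], run to their exact limits. On suitable symmetric instances, restarts correspond exactly to the improving flips of a prescribed Boolean quadratic function, and the selection rule becomes the pivot rule. The exponential lower bound and the hardness results follow. To our knowledge, no lower bound on the number of restarts was known.

## 2 The critical points of $G_{\rm CEL0}$

All columns are assumed nonzero. Rescaling the coordinates, the data and the objective reduces (1.1) and (1.2) to the case

$$\|a_i\|=1\ \text{ for all } i,\qquad \lambda=\tfrac12 .$$

We adopt this normalization throughout. It preserves the number of critical values and their ratios. We use the following notation:

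- $G=G_{\rm CEL0}=\frac12\|A\cdot-d\|^2+\sum_i\phi(x_i)$, where $\phi(t)=|t|-t^2/2$ for $|t|\le1$ and $\phi(t)=1/2$ otherwise;
- $Q=A^TA$, $c=A^Td$, $r(x)=c-Qx$ and $z(x)=x+r(x)$, so that $z_i$ does not depend on $x_i$;
- $\sigma^-(x)=\{i:0<|x_i|\le1\}$, the set of small entries;
- $\mu(A)=\max_i\sum_{j\ne i}|Q_{ij}|$, the cumulative coherence of [19] at full order;
- $\mathbf 1_S$, the indicator vector of $S$, and $\mathbf 1$, the all-ones vector.

Any positive definite $Q$ with unit diagonal and any $c$ define an instance, through $A=Q^{1/2}$ and $d=A^{-1}c$. Critical points are meant in the sense of Clarke.

**Lemma 2.1. Critical points** [16, Lemma 3.1]**:** *A point $x$ is critical for $G$ if and only if each coordinate has one of the following four types:*

$$\begin{array}{lll}
\text{type }0: & x_i=0, & |r_i|\le1,\\
\text{type }\pm: & z_i=\pm1, & 0<\pm x_i\le1,\\
\text{type }\star: & r_i=0, & |x_i|>1 .
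\end{array}\tag{2.1}$$

Fix a pattern $\tau\in\{0,+,-,\star\}^N$. On the subspace where the coordinates of type $0$ vanish, let $G_\tau$ be the quadratic obtained from $G$ by replacing $\phi(x_i)$ with $\pm x_i-x_i^2/2$ for type $\pm$, and with $1/2$ for type $\star$. The equalities in (2.1) form the linear system for the stationary points of $G_\tau$.

We call a critical point *nondegenerate* if this system is nonsingular and the inequalities in (2.1) are strict. The definition makes sense for any symmetric $Q$. Such a point persists, with the same pattern, under small perturbations of the affine map $r$.

At a nondegenerate critical point with a small entry, the Hessian of $G_\tau$ is nonsingular and has a zero diagonal entry. It is therefore indefinite, and we call the point a *nondegenerate saddle point*.

## 3 The height of the critical points

The ratio between the value of $G_{\ell_0}$ at a strict local minimizer and its minimum is unbounded, already for $N=1$ and $x=0$. The relaxation behaves differently. For $\theta\in(0,1]$, set

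$$\kappa=\frac{1+\sqrt{1+8\theta}}{4\theta},\qquad\text{so that}\qquad \kappa\ge1,\quad 2\theta\kappa^2=\kappa+1. \tag{3.1}$$

**Theorem 3.1. Exact worst-case height:**

*(i) Let $x$ be a critical point of $G$, and let $y$ satisfy $\|A(y-x)\|^2\ge\theta\|y-x\|^2$. Then $G(x)\le\kappa^2G_{\ell_0}(y)$. In particular, if $Q\succeq\theta I$, every critical value is at most $\kappa^2\min G_{\ell_0}$.*

*(ii) For every $\theta\in(0,1)$ and $C<\kappa^2$, there is an instance with $Q\succeq\theta I$ and a strict local minimizer $x$ of $G$ such that $\sigma^-(x)=\emptyset$ and $G(x)>C\min G_{\ell_0}$.*

*Proof.* (i) Put $h=y-x$, $u=d-Ax$ and $w=Ah$, so that $r=A^Tu$. We claim that, for each $i$,

$$2\phi(x_i)+2\kappa r_ih_i-h_i^2\le\kappa^2\,\mathbb 1_{\{y_i\ne0\}}. \tag{3.2}$$

By (2.1), $2\phi(x_i)\le1-r_i^2$. The left side is therefore at most $1-r_i^2+\kappa^2r_i^2\le\kappa^2$, which settles the case $y_i\ne0$.

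If $y_i=0$, put $t=|x_i|$. The left side equals $0$ for type $0$, $2t(1-t)(1-\kappa)$ for type $\pm$, and $1-t^2$ for type $\star$. None of these is positive, so (3.2) holds.

We now sum (3.2), using $\langle r,h\rangle=\langle u,w\rangle$ and $\|h\|^2\le\|w\|^2/\theta$. This gives

$$\begin{aligned}
2G(x)&\le\kappa^2\|y\|_0+\|u\|^2-2\kappa\langle u,w\rangle+\frac{2\kappa^2}{\kappa+1}\|w\|^2\\
&=\kappa^2\|y\|_0+\kappa^2\|u-w\|^2-\frac{\kappa-1}{\kappa+1}\|(\kappa+1)u-\kappa w\|^2 .
\end{aligned}$$

Since $u-w=d-Ay$, the right side is at most $2\kappa^2G_{\ell_0}(y)$.

(ii) Split the indices into a set $T$ of size $k$ and a set $S$ of size $l=\lfloor\kappa^2k-\sqrt k\rfloor$. Put

$$v=\kappa\mathbf 1_T+\mathbf 1_S,\qquad h=\kappa\mathbf 1_T-\mathbf 1_S,\qquad \Delta=\langle v,h\rangle\ge\sqrt k,$$

and $Q=\theta I+\theta vv^T/\Delta+P$. Here $P$ is block diagonal. On each of $T$ and $S$, it is the multiple of the orthogonal projector onto zero-sum vectors which makes the diagonal of $Q$ equal to $1$. For large $k$ both multiples are nonnegative, so $Q\succeq\theta I$.

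Since $Ph=0$, the matrix $A=Q^{1/2}$ satisfies

$$Qh=\theta(h+v)=\frac{\kappa+1}{\kappa}\mathbf 1_T,\qquad\|Ah\|^2=(\kappa+1)k .$$

For $\varepsilon\in(0,1)$, take

$$x=(1+\varepsilon)\mathbf 1_S,\qquad d=Ax+\frac{(1-\varepsilon)\kappa}{\kappa+1}Ah,\qquad y=x+(1+\varepsilon)h .$$

Then $r(x)=(1-\varepsilon)\mathbf 1_T$, and $y$ has support $T$. For $0<\|\zeta\|_\infty\le\varepsilon$,

$$G(x+\zeta)-G(x)\ge\tfrac12\zeta^TQ\zeta+\sum_{i\in T}\big(\varepsilon|\zeta_i|-\tfrac12\zeta_i^2\big)>0,$$

so $x$ is a strict local minimizer. As $k\to\infty$ and $\varepsilon\to0$,

$$\frac{2G(x)}k\to\frac{\kappa^2}{\kappa+1}+\kappa^2,\qquad\frac{2G_{\ell_0}(y)}k\to\frac1{\kappa+1}+1 .$$

The ratio of these limits is $\kappa^2$. $\square$

Part (i) only involves the direction $y-x$. It therefore applies to sparse critical points of underdetermined problems, with $\theta$ a restricted eigenvalue.

In part (ii) we have $G(x)=G_{\ell_0}(x)$. Hence $x$ is a strict local minimizer of every function lying between $G$ and $G_{\ell_0}$, and no such relaxation has a better constant.

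## 4 The number of critical values

Let $\nu(A,d)$ be the number of distinct values of $G$ at critical points. If the columns are orthogonal, $G$ is convex and $\nu=1$.

**Theorem 4.1. Upper bounds:** *We always have $\nu(A,d)\le4^N$. If $\mu(A)<1$, then $\nu(A,d)\le3^N$.*

*Proof.* A quadratic is constant on its set of stationary points, so each pattern contributes at most one value. This gives $4^N$, which is essentially the count of linear systems in [16, Appendix D].

Now let $\mu(A)<1$. Let $x,x'$ be critical points with the same coordinates of type $0$ and the same coordinates of type $\star$. Suppose that their patterns differ. Then some small entry changes sign, so $\|z(x)-z(x')\|_\infty\ge2$.

The difference $|x_i-x_i'|$ is at most $2$ for types $0$ and $\pm$. It equals $|z_i(x)-z_i(x')|$ for type $\star$. Thus

$$\|x-x'\|_\infty\le\|z(x)-z(x')\|_\infty=\|(Q-I)(x-x')\|_\infty\le\mu(A)\|x-x'\|_\infty,$$

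which contradicts $x\ne x'$. Hence at most $3^N$ patterns occur. $\square$

The second bound is asymptotically attained arbitrarily close to the orthogonal case. Moreover, its hypothesis cannot be replaced by closeness in spectral norm.

**Theorem 4.2. Lower bounds:** *Let $\mu_0>0$.*

*(i) There are instances with $A$ invertible and $\mu(A)\le\mu_0$ which have $(1-o(1))3^N$ nondegenerate saddle points with pairwise distinct values, as $N\to\infty$.*

*(ii) There is $\rho=\rho(\mu_0)>3$ such that, for all large $N$, some instance with $A$ invertible and $\|Q-I\|_2\le\mu_0$ has at least $\rho^N$ nondegenerate saddle points with pairwise distinct values.*

*Proof.* See Appendix A. $\square$

These saddle points, and the distinctness of their values, survive small perturbations of $(A,d)$.

## 5 The macro algorithm

The macro algorithm calls an inner method Alg, whose iterates are required in [16] to satisfy two hypotheses:

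- **H1.** They converge to a critical point of $G$, which Alg returns.
- **H2.** For some $\beta>0$, every step $x\to x^+$ satisfies $G(x^+)\le G(x)-\beta\|x^+-x\|^2$.

It first computes $x^1=\mathrm{Alg}(x^{init})$. While $\sigma^-(x^k)\neq\emptyset$, it sets selected entries of $\sigma^-(x^k)$ to zero, one at a time, until the current point $x^{temp}$ is no longer critical or no small entry is left. It then computes $x^{k+1}=\mathrm{Alg}(x^{temp})$. We call this last operation a *restart*.

The two inner methods used in [16, §5.3] are forward-backward splitting (FB) and iteratively reweighted $\ell_1$ (IRL1) [12]:

$$\text{FB:}\quad x_i^+=\mathrm{prox}_{\gamma\phi}\big(x_i+\gamma r_i(x)\big),\qquad \mathrm{prox}_{\gamma\phi}(t)=\mathrm{sign}(t)\min\Big\{|t|,\frac{(|t|-\gamma)_+}{1-\gamma}\Big\}, \tag{5.1}$$

$$\text{IRL1:}\quad x^+=\arg\min_y\ \tfrac12\|Ay-d\|^2+\sum_i(1-|x_i|)_+|y_i| . \tag{5.2}$$

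In all our examples $A$ is invertible and $L=\|Q\|_2>1$. The step $\gamma$ may vary arbitrarily in an interval $[\underline\gamma,1/L]$ with $\underline\gamma>0$.

Both methods then satisfy H1 and H2. Each step minimizes a uniformly strongly convex majorant of $G$ which touches $G$ at $x$, and this gives H2. The optimality condition of the step gives $\mathrm{dist}(0,\partial G(x^+))\le C\|x^+-x\|$. For a coercive continuous semi-algebraic function, these two inequalities imply convergence to a critical point [2, Theorem 2.9].

### 5.1 An arbitrary inner method

**Corollary 5.1. Worst case under H1 and H2:** *The macro algorithm makes at most $\nu(A,d)$ restarts, hence at most $3^N$ if $\mu(A)<1$. On the instances of Theorem 4.2, there are an initial point and an inner method satisfying H1 and H2 for which every selection rule makes at least $(1-o(1))3^N$, respectively $\rho^N$, restarts.*

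*Proof.* At a critical point, $z_i=\mathrm{sign}(x_i)$ for a small entry. Therefore $G$ is constant as this entry moves to zero, and $G(x^{temp})=G(x^k)$.

If $x^{k+1}=x^{temp}$, this point is critical, so it has no small entry and the algorithm stops. Otherwise H2 gives $G(x^{k+1})<G(x^k)$. This proves the upper bound.

For the lower bound, list the saddle points as $x^1,\dots,x^P$ by decreasing value. Setting a small entry $i$ of $x^k$ to zero gives a noncritical point. Indeed, criticality would force $Q_{ji}=0$ for all other $j$ in the support, and the Hessian of $G_\tau$ would have a zero row.

Define Alg as follows. Started at one of the finitely many points obtained in this way from $x^k$, with $k<P$, it jumps to $x^{k+1}$ and stays there. Started at a critical point, it stays there. In all other cases it runs FB. Then H1 and H2 hold, and the run from $x^{init}=x^1$ visits all $P$ saddle points. $\square$

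### 5.2 Forward-backward splitting and reweighted $\ell_1$

The inner method just described is artificial, so we now turn to FB and IRL1.

Let $F$ be a multilinear polynomial of degree at most two, with integer coefficients, on $\{0,1\}^n$. A flip of one bit of $\xi$ is *improving* if it strictly decreases $F$. In the next theorem, $n$ of the coordinates are designated. A point $x$ *encodes* $\xi$ when its $i$th designated coordinate is nonzero exactly if $\xi_i=1$.

**Theorem 5.2. Restarts simulate local search:** *Given $F$ and a rational $\mu_0>0$, one can compute in polynomial time a rational pair $(Q,c)$ of size $N=5n+3$, with $A$ invertible and $\mu(A)\le\mu_0$, which has the following properties.*

*Run the macro algorithm with FB or IRL1. Start from any point of the hyperplane $\{x_1=x_2\}$, or from any point of a certain neighborhood of $0$ (which for FB depends on $\underline\gamma$). Then, whatever the selections:*

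*(i) An initial phase of at least one and at most $n+1$ restarts leads to an iterate encoding $\xi=0$.*

*(ii) From then on, if the iterate encodes $\xi$, its small entries consist of one pair of indices for each improving flip of $\xi$. Selecting either index of a pair leads, in one restart, to an iterate encoding the flipped vector.*

*(iii) If two runs end at points encoding $\xi$ and $\xi'$ with $F(\xi)<F(\xi')$, the first has the smaller value of $G_{\ell_0}$.*

*The hyperplane contains $0$, $A^Td$ and the solution of the $\ell_1$ relaxed problem.*

*Proof.* See Appendix B. $\square$

The construction uses pairs of interchangeable columns which compete with each other. When such a pair is excited, descent stops at a saddle point where its two entries are equal and tiny. Only a restart breaks the tie. When the pair is later inhibited, thresholding returns both entries to exactly zero. The symmetry is thus restored, and the same pair can stop the descent again.

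### 5.3 Consequences for the selection rule

Functions with only long improving sequences are classical [10, 14]. For completeness we give a short version, based on the reset-and-release counters of symmetric networks (see [15]).

**Lemma 5.3. A counter:** *For each $k\ge0$ there is a polynomial $F_k$ as above, in $4k+1$ variables, such that every maximal sequence of improving flips from $0$ ends at $\mathbf 1$ and has length at least $2^k$.*

*Proof.* See Appendix C. $\square$

**Corollary 5.4. Exponentially many restarts for every rule:** *For $N=20k+8$ and any $\mu_0>0$, there is an instance with $\mu(A)\le\mu_0$ on which the macro algorithm with FB or IRL1 makes more than $2^k$ restarts. This holds for every sequence of selections and every initial point allowed in Theorem 5.2.*

*Proof.* Apply Theorem 5.2 to $F_k$. $\square$

**Corollary 5.5. Hardness of prediction and of selection:** *Consider the macro algorithm with FB or IRL1, started at $0$, on rational inputs $(Q,c)$ with $\mu(A)\le\mu_0$, for a fixed $\mu_0\in(0,1)$.*

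*(i) Computing the support of an output reachable by some sequence of selections is PSPACE-hard.*

*(ii) Unless $\mathrm P=\mathrm{NP}$, no selection rule computable in polynomial time from $(Q,c)$ and the outer iterates always attains the lowest reachable value of $G_{\ell_0}$.*

*Proof.* (i) Given a graph with integer weights and a cut, it is PSPACE-hard to find a locally maximal cut reachable from it by improving single-vertex moves [10, 14]. Let $F$ be minus the weight of the cut, with variables complemented so that the given cut is $0$. Theorem 5.2 turns the support of any output into such a cut.

(ii) For a graph on $n$ vertices with edge set $\mathcal E$, take

$$F(\xi)=-\sum_i\xi_i+2\sum_{ij\in\mathcal E}\xi_i\xi_j .$$

Maximal improving sequences from $0$ have length at most $n$, and their endpoints are exactly the maximal independent sets. By Theorem 5.2(iii), an optimal rule ends at a maximum independent set. The outer iterates can be computed in polynomial time (Remark B.3). A polynomial-time optimal rule would therefore solve the maximum independent set problem. $\square$

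**Remark 5.6.** Replacing $(d,\lambda)$ by $(Rd,R^2\lambda)$ dilates all trajectories by the factor $R$. The neighborhood in Theorem 5.2 can thus be made to contain any given ball. Drawing $x^{init}$ from a distribution fixed in advance therefore does not remove the lower bound. On the other hand, these instances have exact symmetries, and Corollary 5.4 makes no claim about generic data.

## 6 Conclusions and perspectives

The relaxation (1.2) does control the height of the critical points, and Theorem 3.1 gives the exact constant under an eigenvalue bound. In exchange, it can create far more saddle points than there are supports. The finite termination of the macro algorithm cannot be improved to a polynomial bound by any selection rule, even with FB or IRL1 and nearly orthonormal columns.

Several questions are not settled here.

- What is the exponential growth rate of $\max\nu(A,d)$? We only know that it lies in $(3,4]$.
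- For FB and IRL1 with $\mu(A)<1$, the worst number of restarts lies between $2^{N/20-O(1)}$ and $3^N$. What is the right exponent?
- How many restarts occur for perturbed data when the inner method is stopped at a finite tolerance?

## A Proof of Theorem 4.2 (Lower bounds)

### A.1 Separating the values

It suffices to produce enough nondegenerate saddle points with $A$ invertible. Each of them persists as an affine function $x_\tau(d')$ of data $d'$ near $d$. Its value is a polynomial in $d'$ with gradient $d'-Ax_\tau(d')$, because $x_\tau(d')$ is stationary for $G_\tau$.

Distinct points give distinct gradients, hence distinct polynomials. For almost every $d'$ near $d$, all the values are then distinct.

### A.2 Proof of (i)

Let $n>25$, $0<\varepsilon\le1/10$ and $m\in\mathbb R$. Consider the *block* of size $n$ defined by

$$Q=(1-\varepsilon)I+\varepsilon\mathbf 1\mathbf 1^T,\qquad c=(1+\varepsilon m)\mathbf 1 .$$

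With $t=\sum_jx_j-m$, we have $z_i=1+\varepsilon(x_i-t)$.

Call a pattern in $\{0,+,\star\}^n$ *typical* if its numbers $a$ of types $+$ and $b$ of types $\star$ both lie in $[0.32n,0.35n]$. By the law of large numbers, there are $(1-o(1))3^n$ typical patterns.

For such a pattern, the equalities in (2.1) give $x_i=t$ for type $+$ and $x_i=(1-\varepsilon t)/(1-\varepsilon)$ for type $\star$. The system therefore reduces to

$$\psi(t)=m,\qquad\text{where}\quad\psi(t)=(a-1)t+b\,\frac{1-\varepsilon t}{1-\varepsilon}. \tag{A.1}$$

The function $\psi$ is affine, with $\psi(0)=b/(1-\varepsilon)<0.4n$ and $\psi(1)=a+b-1>0.6n$. Its slope exceeds $0.2n$, so the system is nonsingular.

If $m\in[0.4n,0.6n]$, the solution has $t\in(0,1)$. Entries of type $+$ then lie in $(0,1)$, entries of type $\star$ exceed $1$, and $r_i=1-\varepsilon t\in(0,1)$ for type $0$. Each typical pattern thus gives a nondegenerate saddle point.

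Take $n=N$, $m=N/2$ and $\varepsilon\le\mu_0/N$ to obtain (i).

### A.3 Proof of (ii)

**A core with eleven solutions.** For small $\eta>0$, consider (2.1) in two variables $w$, with

$$Q'=\eta\begin{pmatrix}1&-4\\-4&1\end{pmatrix},\qquad c'=\eta\begin{pmatrix}2\\2\end{pmatrix}.$$

Then $r=\eta\,\bar r(w)$, where $\bar r(w)=(2-w_1+4w_2,\ 2-w_2+4w_1)$. The equalities in (2.1) read $w_i=0$ for type $0$, $w_i=\pm1-\eta\bar r_i(w)$ for type $\pm$, and $\bar r_i(w)=0$ for type $\star$. For the following patterns, these systems are nonsingular at $\eta=0$.

| pattern | $00$ | $+0$ | $\star0$ | $++$ | $--$ | $\star+$ | $\star-$ |
|---|---|---|---|---|---|---|---|
| $w$ at $\eta=0$ | $(0,0)$ | $(1,0)$ | $(2,0)$ | $(1,1)$ | $(-1,-1)$ | $(6,1)$ | $(-2,-1)$ |
| $\bar r(w)$ | $(2,2)$ | $(1,6)$ | $(0,10)$ | $(5,5)$ | $(-1,-1)$ | $(0,25)$ | $(0,-5)$ |

Every coordinate of type $\pm$ has $\pm\bar r_i>0$, and every coordinate of type $\star$ has $|w_i|>1$. All the inequalities in (2.1) are therefore strict for small $\eta>0$. Exchanging the two coordinates gives four more patterns.

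Fix $\eta<1/5$ for which these eleven nondegenerate solutions exist. The matrix $Q'$ is not a Gram matrix, so it remains to realize it.

**Realizing the core.** Put $R=(I-Q')^{1/2}$ and $\varepsilon=n^{-3/2}$. We use the two coordinates $w$ and two blocks of size $n$, indexed by $\alpha=1,2$.

- The Gram matrix of the core is $I$, and that of each block is as in §A.2.
- The entries of $Q$ between the two blocks vanish.
- The entry between any coordinate of block $\alpha$ and $w_j$ is $\sqrt\varepsilon R_{\alpha j}$.
- The vector $c$ equals $1+\varepsilon n/2$ on the blocks, and $c'+\frac n2\sqrt\varepsilon R^T\mathbf 1$ on the core.

Then $Q$ has unit diagonal and $\|Q-I\|_2\le\varepsilon n+\sqrt{\varepsilon n}\,\|R\|_2\to0$. In particular, $Q$ is positive definite for large $n$.

Fix a typical pattern in each block. Given $w$, block $\alpha$ obeys the equations of §A.2 with

$$m_\alpha=n/2-(Rw)_\alpha/\sqrt\varepsilon .$$

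Its entries sum to $m_\alpha+t_\alpha(w)$, where $t_\alpha(w)$ solves (A.1). After the blocks are eliminated, the vector $r$ on the core becomes

$$c'-w+R^TRw-\sqrt\varepsilon R^Tt(w)=c'-Q'w-\sqrt\varepsilon R^Tt(w).$$

The last term is affine in $w$. Its constant part is $O(\sqrt\varepsilon)$, because $t_\alpha(0)\in(0,1)$. Its linear part is $O(1/n)$, because the slope in (A.1) exceeds $0.2n$. Both estimates are uniform over typical patterns.

For large $n$, all eleven core solutions therefore persist and remain bounded. For each of them $m_\alpha=n/2+O(n^{3/4})$, so the inequalities in the blocks are strict too. The full system is nonsingular, since the block systems and the reduced core system are.

We obtain $(11-o(1))3^{2n}$ nondegenerate saddle points in dimension $N_0=2n+2$. Fix $n$ so large that their number $P$ exceeds $3^{N_0}=9\cdot3^{2n}$ and that $\|Q-I\|_2\le\mu_0$.

Now take the direct sum of $\lfloor N/N_0\rfloor$ copies, completed by orthonormal columns with zero data. It has at least $P^{\lfloor N/N_0\rfloor}$ nondegenerate saddle points. Any $\rho\in(3,P^{1/N_0})$ is suitable. $\square$

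## B Proof of Theorem 5.2 (Restarts simulate local search)

### B.1 Networks

A *network* is a finite set $U$ of units, together with a multilinear polynomial $E(o)$, $o\in\mathbb R^U$, of degree at most two and with integer coefficients. A unit is either *simple* and owns one coordinate of $x$, or a *gate* and owns two coordinates, called *twins*. We assume that there is at least one gate.

The *output* $o_j(x)$ of unit $j$ is the sum of its coordinates. Its *input* is $s_j=-\partial E/\partial o_j$, an affine function of the other outputs. Let $\Lambda\ge1$ be an integer bounding the sum of the absolute values of the coefficients of each $s_j$. With $N$ the number of coordinates, choose

$$\delta=\frac1{8N\Lambda},\qquad K=\frac{4\Lambda}\delta,\qquad0<\varepsilon\le\frac{\min\{\delta,\mu_0\}}{3K}.$$

The *field* of a coordinate $i$ of unit $j$ is

$$g_i(x)=\begin{cases}s_j(o(x))&\text{if }j\text{ is simple},\\ s_j(o(x))-Kx_{i'}&\text{if }j\text{ is a gate and }i'\text{ is the twin of }i.\end{cases}$$

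Thus $g$ is minus the gradient of $E(o(x))+K\sum_{\rm gates}x_ix_{i'}$. We may write $g(x)=h-Bx$, with $B$ symmetric and of zero diagonal. The instance is

$$Q=I+\varepsilon B,\qquad c=\mathbf 1+\varepsilon h,\qquad\text{so that}\qquad z=\mathbf 1+\varepsilon g .$$

The absolute row sums of $B$ are at most $2\Lambda+K\le2K$. Hence $\mu(A)\le\min\{\delta,\mu_0\}$ and $Q\succ0$. Moreover,

$$\|x\|_\infty\le2\quad\Longrightarrow\quad|s_j|\le K\delta\ \text{ and }\ \varepsilon|g_i|\le\delta. \tag{B.1}$$

Suppose that $|x_i|\le|z_i(x)|$ for all $i$. Then $\|x\|_\infty\le1+\delta+\delta\|x\|_\infty$, so (B.1) applies and $z_i(x)\in[1-\delta,1+\delta]$. This covers all critical points. It also covers all results of an IRL1 step, since $x_i^+$ is a soft thresholding of $z_i(x^+)$.

We use the following terms. A unit is *off* if its coordinates vanish. It is *on* if one coordinate is at least $1$ and the other, if any, is zero. A gate is *balanced* if its twins are equal, and *waiting* if they are equal and lie in $(0,\delta]$.

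Let $X$ be the set of $x\in[0,1+\delta]^N$ for which the smaller twin of every gate is at most $\delta$.

**Lemma B.1. Units at a critical point:** *Every critical point lies in $X$. At such a point, a unit with negative input is off. A unit with positive input $s$ is either on, with nonzero coordinate $1+\varepsilon s$, or is a waiting gate with twins equal to $s/K$.*

*Proof.* By (2.1) and the bounds on $z$, we have $x_i=0$ if $g_i<0$, $x_i\in[0,1]$ if $g_i=0$, and $x_i=1+\varepsilon g_i$ if $g_i>0$. This settles simple units and negative inputs.

Consider a gate with twins $u\le v$ and input $s$. If $u>0$, both fields are nonnegative, so $v\le s/K\le\delta$. Both fields must then vanish, and $u=v=s/K$. If $u=0$, the field of $v$ is $s$, which gives the remaining case. $\square$

A *rounding* of $x\in X$ is a vector $\bar o\in[0,1]^U$, within $2\delta$ of $o(x)$ in each entry, which equals $0$ on off units and balanced gates and equals $1$ on on units. Every $x\in X$ has a rounding. If $\|\tilde x-x\|_\infty\le2\delta$, then

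$$|s_j(o(\tilde x))-s_j(\bar o)|\le6\delta\Lambda<1. \tag{B.2}$$

An input of modulus at least $1$ at a rounding therefore has the same sign at $x$ and at $\tilde x$.

### B.2 One call of the inner method

Exchanging two twins leaves $(Q,c)$ unchanged, and the maps (5.1) and (5.2) are single valued. Hence, from any initial point, a balanced gate stays balanced under FB and IRL1.

**Lemma B.2. Firing a gate:** *Let $U_0,U_1,U_=$ be disjoint sets of units, with $U_=$ made of gates, and let $j^*$ be a gate outside these sets. Suppose that*

$$s_j\le-1\ \ (j\in U_0),\qquad s_j\ge1\ \ (j\in U_1\cup\{j^*\})$$

*on the face $\{o\in[0,1]^U:\ o=0\text{ on }U_0\cup U_=,\ o=1\text{ on }U_1\}$.*

*Start FB or IRL1 at a point of $X$ where the units of $U_0$ are off, those of $U_1$ are on, those of $U_=$ are balanced, and $j^*$ is not balanced. At the limit, the units of $U_0$, $U_1$ and $U_=$ are still off, on and balanced respectively, and $j^*$ is on. Its nonzero twin is the one which was initially larger.*

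*Proof.* We first show that one step preserves the assumptions on the starting point. For $x\in X$, the two iterations read

$$\text{FB:}\quad x_i^+=\min\big\{(1-\gamma)x_i+\gamma(1+\varepsilon g_i(x)),\ (x_i+\omega g_i(x))_+\big\},\qquad\omega=\frac{\gamma\varepsilon}{1-\gamma}, \tag{B.3}$$

$$\text{IRL1:}\quad x_i^+=\big(\min\{|x_i|,1\}+\varepsilon g_i(x^+)\big)_+ . \tag{B.4}$$

Formula (B.4) holds in fact for every $x\in\mathbb R^N$. The principal submatrix of $Q$ on two twins shows that $L\ge1+\varepsilon K$. Thus $\gamma\le1/L$ gives $\omega K\le1$.

Put $\tilde x=x$ for FB and $\tilde x=x^+$ for IRL1. In both cases $x^+\in[0,1+\delta]^N$, $\|\tilde x-x\|_\infty\le2\delta$, and

$$g_i(\tilde x)\le0\ \Rightarrow\ x_i^+\le x_i,\qquad g_i(\tilde x)\ge0\ \Rightarrow\ x_i^+\ge\min\{x_i,1\}. \tag{B.5}$$

By (B.2), the inputs of $U_0$, $U_1$ and $j^*$ have the prescribed signs at $\tilde x$.

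*Off and on units.* The coordinates of a unit of $U_0$ have negative fields, so they stay at zero. The zero twin of a gate of $U_1$ has field at most $K\delta-K(1-2\delta)<0$, so it stays at zero too. The nonzero coordinate of a unit of $U_1$ then has a positive field, and it stays at least $1$.

*Membership in $X$.* Consider any gate, with twins $u\le v$ and $u\le\delta$. For FB,

$$u^+\le\big(u+\omega K(\delta-u)\big)_+\le\delta .$$

For IRL1, suppose that $u^+$ and $v^+$ both exceed $\delta$. The field of $u$ at $x^+$ is then negative, and (B.5) gives $u^+\le u\le\delta$, a contradiction.

*Order of the twins of $j^*$.* Let these twins be $u<v$, and let $s>0$ be the input at $\tilde x$. For FB,

$$v+\omega(s-Ku)>\max\{0,\ u+\omega(s-Kv)\},$$

because $\omega K\le1$. Both terms of the minimum in (B.3) are therefore strictly larger for $v$ than for $u$. Hence $u^+<v^+$.

For IRL1, suppose that $u^+\ge v^+$. If $u^+=0$, then (B.4) gives $v^+>0$, a contradiction. If $u^+>0$, subtracting the two instances of (B.4) gives

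$$(1-\varepsilon K)(u^+-v^+)\le u-\min\{v,1\}<0,$$

which is again a contradiction.

*The limit.* By H1 the iterates converge to a critical point. Being off, on or balanced passes to the limit, and the input of $j^*$ is positive there. By Lemma B.1, $j^*$ is on or waiting.

If it were waiting, its twins would eventually stay in $(0,1)$. Each step would then multiply the positive gap $v-u$ by $1+\omega K$ for FB, or by $(1-\varepsilon K)^{-1}$ for IRL1. The gap could not tend to zero. Hence $j^*$ is on, and the order of its twins is preserved. $\square$

Suppose that the macro algorithm selects a twin of a waiting gate. The input of this gate is unchanged and positive, while the gate is now neither on nor waiting. By Lemma B.1, the new point is not critical. A restart follows at once, from a point of $X$ where this gate is not balanced.

### B.3 The network of $F$

Write $f_i=-\partial F/\partial\xi_i=\beta_i+\sum_{j\ne i}\beta_{ij}\xi_j$, and set

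$$D=\max\Big\{1,\ \max_i\Big(|\beta_i|+\sum_j|\beta_{ij}|\Big)\Big\},\qquad H=8nD,\qquad W=2HD,\qquad V=2W .$$

For each $i$ we use a simple unit $y_i$, which is the designated coordinate, and two gates $p_i$ and $m_i$. We add a gate $e$, owning coordinates $1$ and $2$, and a simple unit $q$. This makes $5n+3$ coordinates.

Denoting each output by the name of its unit, let

$$\begin{aligned}
E={}&HF(y)+\sum_i\Big[p_i\big(1-2f_i(y)\big)+m_i\big(1+2f_i(y)\big)+Wy_i(1-p_i)+W(1-y_i)(1-m_i)\Big]\\
&+(1-e)\sum_i(Vy_i+Vp_i+2m_i)+(2n-1)e+q(1-Ve).
\end{aligned}$$

The inputs are

$$\begin{aligned}
s(y_i)&=Hf_i(y)+2\textstyle\sum_j\beta_{ij}(p_j-m_j)+W(p_i-m_i)-V(1-e),\\
s(p_i)&=2f_i(y)-1+Wy_i-V(1-e),\\
s(m_i)&=-2f_i(y)-1+W(1-y_i)-2(1-e),\\
s(e)&=\textstyle\sum_i(Vy_i+Vp_i+2m_i)-2n+1+Vq,\\
s(q)&=Ve-1 .
\end{aligned}$$

On $[0,1]^U$ we have $|f_i|\le D$, and the second term of $s(y_i)$ has modulus at most $2D$. The first two terms of $s(y_i)$ together have modulus at most $W-1$.

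Below, inputs are evaluated at roundings. We conclude each time by (B.2) and Lemma B.1.

**Proof of (i).** Call a critical point *initial* if $e$ is balanced. From the hyperplane $\{x_1=x_2\}$, the first call of Alg returns an initial point.

At an initial point the rounding has $e=0$. The inputs of $q$, $y_i$ and $p_i$ are then at most $-1$, so these units are off. It follows that $s(m_i)\ge W-2D-3\ge1$, so each $m_i$ is on or waiting. If $b$ of them are on, then $s(e)=2b-2n+1$. Thus $e$ is off when $b<n$, and waiting when $b=n$.

If $b<n$, the selection falls on a waiting $m_i$. Apply Lemma B.2 with $j^*=m_i$ and the following sets:

- $U_0$ consists of $q$ and all the $y_j$ and $p_j$;
- $U_1$ consists of the gates $m_j$ which are on;
- $U_=$ consists of $e$ and the other waiting gates.

The next iterate is initial, with $b$ increased by one.

If $b=n$, the selection falls on $e$. Apply Lemma B.2 with $j^*=e$, $U_0=\{y_j\}_j$, $U_1=\{m_j\}_j$ and $U_==\{p_j\}_j$. On the corresponding face,

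$$s(y_j)\le-1,\qquad s(m_j)\ge W-2D-3,\qquad s(e)\ge1 .$$

At the limit $e$ is on. Then $s(q)=V-1$, so $q$ is on too.

Call a critical point a *rest point of $\xi$* if $e$ and $q$ are on and, for each $i$:

- if $\xi_i=0$, then $y_i$ is off, $m_i$ is on and $p_i$ is balanced;
- if $\xi_i=1$, then $y_i$ is on, $p_i$ is on and $m_i$ is balanced.

We have reached a rest point of $0$, after at least one and at most $n+1$ restarts.

**Proof of (ii).** At a rest point of $\xi$, the balanced gate of index $i$ has input $2(1-2\xi_i)f_i(\xi)-1$. This odd integer is positive exactly when flipping $i$ is improving. The gate is waiting in that case, and off otherwise. The on units have positive inputs, so their nonzero coordinates exceed $1$. The small entries are thus as claimed.

Suppose that the waiting gate of index $i$ is selected, and take it as $j^*$. Leave $y_i,p_i,m_i$ out of the three sets of Lemma B.2. Assign every other unit according to the definition of a rest point.

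On the corresponding face, $s(e)\ge V-2n+1$ and $s(q)=V-1$. For $j\ne i$,

$$\begin{array}{lll}
\xi_j=0:& s(y_j)\le-1,& s(m_j)\ge W-2D-1,\\
\xi_j=1:& s(y_j)\ge1,& s(p_j)\ge W-2D-1 .
\end{array}$$

Since $f_i$ does not depend on $y_i$, we have $f_i(y)=f_i(\xi)$ on this face. The input of $j^*$ is therefore at least $1$. The lemma applies, and $j^*$ is on at the limit.

- If $\xi_i=0$, then $f_i\ge1$ and $p_i$ is on. Hence $s(y_i)\ge H-2D$, and $y_i$ is on. Then $s(m_i)\le-3$, and $m_i$ is off.
- If $\xi_i=1$, then $f_i\le-1$ and $m_i$ is on. Hence $s(y_i)\le-H+2D$, and $y_i$ is off. Then $s(p_i)\le-3$, and $p_i$ is off.

An off gate is balanced. In both cases, the limit is therefore a rest point of the flipped vector.

**Proof of (iii).** For $x\ge0$,

$$G(x)=\mathrm{const}+\tfrac12\sum_i(x_i-1)_+^2+\varepsilon\Big(E(o(x))+K\sum_{\rm gates}x_ix_{i'}\Big).$$

At an output, every unit is off or on, and $G=G_{\ell_0}$. The products of twins vanish, and the nonzero coordinates exceed $1$ by at most $4\varepsilon\Lambda$. If $\bar o$ is the rounding, $(G(x)-\mathrm{const})/\varepsilon$ thus differs from $E(\bar o)$ by at most $24N\varepsilon\Lambda^2<1$.

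The definition of $E$ gives

$$|E(\bar o)-HF(\xi)-3n+V|\le2nD .$$

Since $H>2(2nD+1)$ and $F$ takes integer values, (iii) follows.

**Initial points.** The points $0$ and $A^Td=c$ lie in $\{x_1=x_2\}$. So does the solution of the $\ell_1$ relaxed problem, by symmetry and uniqueness. It remains to see that, near $0$, one step sets both twins of $e$ to zero. The input of $e$ at $0$ is $1-2n\le-1$.

For FB, let $\|x\|_\infty\le\underline\gamma\varepsilon/2$. The fields of the twins are then at most $-1/2$. Hence $|(1-\gamma)x_i+\gamma z_i|\le\gamma$ for $i=1,2$, and (5.1) returns zero.

For IRL1, let $\|x\|_\infty\le\varepsilon/2$. By (B.4), $x^+\in[0,2\delta]^N$. The fields of the twins at $x^+$ are then at most $-1+4\delta\Lambda\le-1/2$, and (B.4) returns zero. $\square$

**Remark B.3.** From $x^{init}=0$, all gates stay balanced during the first call. The proof then determines, from the selections alone, which coordinates of each outer iterate are zero, on or waiting. Their values solve $x_i=0$, $x_i=1+\varepsilon s_j$ and $x_i=s_j/K$ respectively. This is the fixed point equation of a rational affine map with Lipschitz constant at most $2\Lambda/K<1$ in the sup norm. It has a unique solution, which is computable in polynomial time.

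## C Proof of Lemma 5.3 (A counter)

Take $F_0=-\xi_1$. Suppose that $F_k$ is given, in $m$ variables $\xi$. Let $J$ be an integer larger than the absolute change of $F_k$ under any flip. Put $Z=(J+2)m+2$ and $\Sigma=\sum_i\xi_i$. With four new variables, define

$$\begin{aligned}
F_{k+1}={}&F_k(\xi)+\Sigma\,\big(-2t_1+(J+2)t_2+2t_3-(J+2)t_4\big)\\
&+(2m-1)t_1+t_2+t_3+(Z-1)t_4-Zt_1t_2-2t_2t_3-Zt_3t_4 .
\end{aligned}$$

The costs of switching the new variables from $0$ to $1$ are

$$\begin{aligned}
\partial_1&=2m-1-2\Sigma-Zt_2,&\partial_2&=(J+2)\Sigma+1-Zt_1-2t_3,\\
\partial_3&=2\Sigma+1-2t_2-Zt_4,&\partial_4&=Z-1-(J+2)\Sigma-Zt_3 .
\end{aligned}$$

From these formulas, every maximal improving sequence from $0$ goes through five stages.

1. With $t=0000$, the vector $\xi$ follows an improving sequence of $F_k$. No new variable can flip until $\Sigma=m$. At that point only $t_1$ can flip.
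2. With $t=1000$, the coefficient of $\Sigma$ is $-2$, so $\xi=\mathbf 1$ remains stable. Only $t_2$ can flip.
3. With $t=1100$, the coefficient of $\Sigma$ is $J$. The improving flips of $\xi$ are exactly those from $1$ to $0$. No new variable can flip until $\Sigma=0$, and then only $t_3$ can.
4. With $t=1110$, the vector $\xi=0$ is stable, and only $t_4$ can flip.
5. With $t=1111$, the coefficient of $\Sigma$ is zero, and all four costs are negative for every $\xi$. The vector $\xi$ follows a second maximal improving sequence of $F_k$ from $0$.

The sequence thus ends at $\mathbf 1$ and has length at least $2\cdot2^k$. $\square$

## References

[1] I. Anagnostides, I. Panageas, and J. Yan, *The complexity of Nash equilibrium in network congestion and coordination games*, arXiv:2609.33225, 2026.

[2] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Mathematical Programming, 137 (2013), pp. 91–129.

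[3] M. Carlsson, D. Gerosa, and C. Olsson, *An unbiased approach to compressed sensing*, Inverse Problems, 36 (2020), 115014.

[4] D. Davis and D. Drusvyatskiy, *Proximal methods avoid active strict saddles of weakly convex functions*, Foundations of Computational Mathematics, 22 (2022), pp. 561–606.

[5] H. Dong, K. Chen, and J. Linderoth, *Regularization vs. relaxation: A conic optimization perspective of statistical variable selection*, arXiv:1510.06083, 2015.

[6] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, *Gradient descent can take exponential time to escape saddle points*, in Advances in Neural Information Processing Systems, 2017.

[7] S. Lämmel and V. Shikhman, *Critical point theory for sparse recovery*, Optimization, 72 (2023).

[8] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, *Gradient descent only converges to minimizers*, in Conference on Learning Theory, 2016.

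[9] J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, in International Conference on Machine Learning, 2012.

[10] B. Monien and T. Tscheuschner, *On the power of nodes of degree four in the local Max-Cut problem*, in International Conference on Algorithms and Complexity, 2010.

[11] M. Nikolova, *Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer*, SIAM Journal on Imaging Sciences, 6 (2013), pp. 904–937.

[12] P. Ochs, A. Dosovitskiy, T. Brox, and T. Pock, *On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision*, SIAM Journal on Imaging Sciences, 8 (2015), pp. 331–372.

[13] C. Olsson, M. Carlsson, F. Andersson, and V. Larsson, *Non-convex rank/sparsity regularization and local minima*, arXiv:1703.07171, 2017.

[14] A. A. Schäffer and M. Yannakakis, *Simple local search problems that are hard to solve*, SIAM Journal on Computing, 20 (1991), pp. 56–87.

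[15] J. Šíma and P. Orponen, *Exponential transients in continuous-time Liapunov systems*, Theoretical Computer Science, 306 (2003), pp. 353–372.

[16] E. Soubies, L. Blanc-Féraud, and G. Aubert, *A Continuous Exact $\ell_0$ penalty (CEL0) for least squares regularized problem*, hal-01102492v1, 2015. Revised version in SIAM Journal on Imaging Sciences, 8 (2015), pp. 1607–1639; erratum, hal-01267679. Our numbering refers to the preprint.

[17] E. Soubies, L. Blanc-Féraud, and G. Aubert, *A unified view of exact continuous penalties for $\ell_2$-$\ell_0$ minimization*, SIAM Journal on Optimization, 27 (2017), pp. 2034–2060.

[18] E. Soubies, L. Blanc-Féraud, and G. Aubert, *New insights on the optimality conditions of the $\ell_2$-$\ell_0$ minimization problem*, Journal of Mathematical Imaging and Vision, 62 (2020), pp. 808–824.

[19] J. A. Tropp, *Greed is good: Algorithmic results for sparse approximation*, IEEE Transactions on Information Theory, 50 (2004), pp. 2231–2242.

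[20] C.-H. Zhang, *Nearly unbiased variable selection under minimax concave penalty*, The Annals of Statistics, 38 (2010), pp. 894–942.

[21] C.-H. Zhang and T. Zhang, *A general theory of concave regularization for high-dimensional sparse estimation problems*, Statistical Science, 27 (2012), pp. 576–593.

[22] Y. Zhang, M. J. Wainwright, and M. I. Jordan, *Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators*, arXiv:1503.03188, 2015.
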